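\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\bc{\mathbf{c}}
\def\bp{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bR{\mathbf{R}}
\def\mi#1{\mathit{#1}}
\def\Sym{\mathrm{Sym}}
\def\Alt{\mathrm{Alt}}
\def\Aut{\mathrm{Aut}}
\def\Test{\mathrm{Test}}
\def\Sat{\mathrm{Sat}}
\def\Min{\mathrm{Min}}
\def\Ord{\mathrm{Ord}}

\title{Safe Formulas versus Safe Rules:\\
The Cost of Eliminating Quantifiers without Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Over finite universes, a safe first-order sentence can be replaced by a
disjunctive program with auxiliary predicates. We show that for programs
without function symbols, aggregates or a built-in order this replacement
cannot in general be one-to-one, and we determine its worst-case cost. With
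$k$ variables per rule and $n\geq k$ objects, where $k$ is sufficiently
large, $n!/\Theta(k)^n$ copies of an answer set are necessary and
sufficient. The lower bound rests on a theorem about large permutation
groups, which implies that every highly symmetric answer set of a program can
be enlarged. We also identify the quantifier prefixes that guarantee a
one-to-one translation, and show that every sentence has such a translation
if the program is told the number of objects.
\end{abstract}

\section{Introduction}

Lee, Lifschitz and Palla \cite{llp} extended the notion of a safe rule to
first-order sentences, and proved that a safe sentence can be grounded without
affecting its stable models. An example is
\begin{equation}\label{cond}
\exists x((d(x)\rar p(x))\rar q).
\end{equation}
This is a prenex form of $\forall x(d(x)\rar p(x))\rar q$, which users of
{\sc clingo} write as a rule with a conditional literal:
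\begin{center}
\verb|q :- p(X) : d(X).|
\end{center}

Are safe sentences more than a convenient notation for safe rules? That is,
can a safe sentence be replaced by an ordinary program, chosen before the
data are known? For ``almost universal'' sentences a translation is described
in \cite{lp12}. For arbitrary sentences over finite structures one is given in
\cite{zzyz}. The method, which goes back to \cite{egg,egm}, is to evaluate
each quantifier step by step along a linear order of the universe. If no order
is supplied then the program has to guess one, and every answer set over $n$
objects turns into $n!$ answer sets. This is harmless when we only test
consistency. It is not harmless when answer sets represent solutions that we
want to list or to count.

We show that the duplication is unavoidable, and that guessing an order is
close to the best possible method. Throughout, sentences and programs are
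function-free, and answer sets are taken over finite Herbrand universes.
Programs may use disjunction, negation, equality and auxiliary predicates of
any arity, but no order, arithmetic or aggregates. The {\sl width} of a
program is the largest number of variables in one of its rules. Our main
result consists of two bounds.
\begin{itemize}
\item There is a safe sentence that has one answer set on the facts
$d(a_1),\dots,d(a_n)$, while each of its translations of width at most $k$,
$k\geq4$, has more than
$$n!/(8k)^n$$
answer sets on these facts, provided that it does not mention the constants
$a_i$ (Proposition~\ref{prop-lb}). If the translation has to remain correct
when other rules are added then the same bound applies even to
sentence~(\ref{cond}) (Proposition~\ref{prop-cond}).
\item For every sentence and every sufficiently large $k$ there is a
translation of width at most $k$, correct in the presence of other rules,
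that makes at most
$$n!/(k/8)^n$$
copies of each answer set over $n\geq k$ objects
(Proposition~\ref{prop-ub}(a)).
\end{itemize}
No complexity-theoretic assumption is involved. Safe sentences themselves
have no such limitation: they represent one-to-one every search problem that
is invariant under renaming of constants and whose solutions can be checked in
coNP (Proposition~\ref{prop-capture}).

The cause of the duplication is symmetry. Every sentence has a translation in
which an answer set has as many copies as its restriction to the predicates of
the sentence has automorphisms (Proposition~\ref{prop-ub}(b)). In the other
direction, we prove that any group of at least $(8k)^n$ permutations of $n$
objects freely permutes $k$ disjoint tuples while fixing everything else
(Proposition~\ref{prop-group}). An answer set of a program of width $k$ with
this kind of symmetry remains an answer set when more such tuples are added
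(Proposition~\ref{prop-ext}). This is a counterpart of the extension theorem
\cite[Proposition~5]{llp}, in which the added objects belong to no predicate.

Finally, we ask when the duplication disappears. The quantifier prefixes that
guarantee a one-to-one translation are exactly those of the form
$\exists^*\forall^*$, or $\forall^*$ if other rules may be added
(Proposition~\ref{prop-prefix}). For arbitrary sentences it is enough to give
the program the numerals $1,\dots,n$, with no connection between the numerals
and the objects (Proposition~\ref{prop-count}).

\section{Review: Stable Models and Safety}\label{sec:review}

Formulas may contain equality and object constants, but no other function
symbols. We read $\neg F$ as $F\rar\bot$ and $\top$ as $\neg\bot$. An
{\sl atom} is an atomic formula other than an equality, and a finite set of
ground atoms is identified with their conjunction. The set of object constants
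of $F$ is denoted by $c(F)$. An occurrence in a formula is {\sl positive} or
{\sl negative} according as it lies in an even or an odd number of antecedents
of implications, and {\sl strictly positive} if it lies in none.

Let $\bp$ list the predicates of a sentence $F$, and let $\bu$ be a matching
list of predicate variables. The transformation $F\mapsto F^*(\bu)$ turns
$p_i(\mathbf t)$ into $u_i(\mathbf t)$, leaves $\bot$ and equalities alone,
commutes with $\land$, $\lor$ and the quantifiers, and turns $G\rar K$ into
$(G^*\rar K^*)\land(G\rar K)$. Let $\bu<\bp$ be the first-order formula
saying that each $u_i$ is contained in $p_i$ and at least one inclusion is
proper. We write $F^<(\bu)$ for $(\bu<\bp)\land F^*(\bu)$. The stable models of
$F$ are the models of $F\land\neg\exists\bu\,F^<(\bu)$ \cite{fll}.

To count stable models we fix the universe. Let $\bc$ be a nonempty finite set
of object constants containing $c(F)$. An Herbrand interpretation with
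universe $\bc$ is viewed as a set $T$ of ground atoms. For $H\subseteq T$, we
write $(H,T)\models F$ if $F^*(\bu)$ holds when $\bu$ is interpreted by $H$
and $\bp$ by $T$. We call $T$ a {\sl $\bc$-answer set} of $F$ if $T\models F$
and no proper subset $H$ of $T$ satisfies $(H,T)\models F$.

Conversion to prenex form preserves the relation $(H,T)\models F$ \cite{pv}.
We need three more standard facts. The first two are proved by induction on
$F$. The third is the splitting theorem of \cite{fer05}, applied after
quantifiers have been expanded over $\bc$.
\begin{enumerate}
\item[(A)] If $(H,T)\models F$ then $T\models F$. Moreover,
$(H,T)\models\neg F$ iff $T\not\models F$.
\item[(B)] If $T\models F$, and no predicate of an atom in $T\setminus H$
occurs strictly positively in $F$, then $(H,T)\models F$.
\item[(C)] Assume that no predicate of $F$ occurs strictly positively in $G$.
Let $X$ be the part of $T$ formed with the predicates of $F$. Then $T$ is a
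$\bc$-answer set of $F\land G$ iff $X$ is a $\bc$-answer set of $F$ and $T$ is
a $\bc$-answer set of $X\land G$.
\end{enumerate}

We use the definition of safety from \cite{llp}, which builds on \cite{cpv}.
An atomic formula {\sl restricts} each of its variables, unless it is an
equality between two variables. A conjunction restricts $x$ if one of its
members does, and a disjunction if both do; implications and $\bot$ restrict
nothing. For quantifier-free $G$, form $G_x$ by replacing with $\bot$ all
atomic subformulas that restrict $x$, and then simplifying. Simplification
removes $\top$ and $\bot$ from conjunctions and disjunctions in the usual way,
rewrites $\bot\rar K$ and $K\rar\top$ as $\top$, and rewrites $\top\rar K$ as
$K$. A prenex sentence is {\sl safe} if every occurrence of a variable $x$ in
its matrix meets the following conditions:
\begin{itemize}
\item if it is strictly positive then it lies in an implication whose
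antecedent restricts $x$;
\item if $x$ is universally quantified then it lies in a positive subformula
$G$ with $G_x=\top$, or in a negative one with $G_x=\bot$;
\item if $x$ is existentially quantified then it lies in a negative subformula
$G$ with $G_x=\top$, or in a positive one with $G_x=\bot$.
\end{itemize}
In (\ref{cond}), for instance, we can take $d(x)\rar p(x)$ as $G$. By
\cite[Propositions~1 and~5]{llp}, if $F$ is safe and $c(F)\neq\emptyset$ then
the $\bc$-answer sets of $F$ do not depend on $\bc$. We then call them simply
the answer sets of $F$.

\section{Programs and Translations}\label{sec:trans}

A {\sl rule} is the universal closure of a formula
$$L_1\land\dots\land L_m\rar A_1\lor\dots\lor A_r\qquad(m,r\geq0),$$
where the $A_j$ are atoms and each $L_i$ is an atom, an equality, or the
negation of one of these. A {\sl program} is a finite conjunction of rules.

We do not require programs to be safe. Any program can be made safe by adding
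$\mi{dom}(x)$ to the body of each rule for each of its variables $x$, and
supplying the facts $\mi{dom}(a)$ for $a\in\bc$. This changes neither the width
nor the number of answer sets. So our upper bounds are attained by safe rules
that are given the list of constants, and our lower bounds hold even for
unsafe rules.

In constructions we also allow $\neg\neg p(\mathbf t)$ in bodies. It can be
replaced by $\neg\bar p(\mathbf t)$, where $\bar p$ is a new predicate defined
by $\neg p(\bx)\rar\bar p(\bx)$. In every answer set $\bar p$ is the
complement of $p$, so that this replacement is one-to-one, whatever formulas
without $\bar p$ are present. The {\sl choice rule} for $p$ is
$\neg\neg p(\bx)\rar p(\bx)$.

The {\sl input predicates} of a sentence $F$ are those that occur in $F$ but
never strictly positively. A {\sl database} for $F$ is a finite set $D$ of
ground atoms formed with input predicates. By (B), the input atoms in any
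$\bc$-answer set of $F\land D$ are exactly the members of $D$.

Let $\Pi$ be a program, and call its predicates that do not occur in $F$
{\sl auxiliary}. We say that $\Pi$ is a {\sl translation} of $F$ if, for every
database $D$ and every nonempty finite $\bc\supseteq c(F\land\Pi\land D)$,
deleting the auxiliary atoms maps the $\bc$-answer sets of $\Pi\land D$ onto
the $\bc$-answer sets of $F\land D$. The translation is {\sl strong} if the
same holds with any sentence without auxiliary predicates in place of $D$;
this corresponds to strong faithfulness in \cite{psstw}. The preimages of an
answer set are its {\sl copies}. A translation, or a strong translation, is
{\sl one-to-one} if every answer set to which its definition refers has a
single copy.

Two familiar programming methods will be used repeatedly. Let $K$ be a
sentence in which some predicates are designated as new. We say that $K$
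{\sl enforces} a property if, for every sentence $G$ without the new
predicates, deleting the new atoms is a bijection from the $\bc$-answer sets
of $G\land K$ onto the $\bc$-answer sets of $G$ that have this property.

\begin{lemma}\label{lem-test}
Every first-order sentence $\theta$ is enforced by a program $\Test[\theta]$
that has only new predicates in heads, and whose width is at most the number
of distinct variables in $\theta$.
\end{lemma}

\begin{proof}
Write $\theta$ classically in terms of $\neg$, $\land$, $\exists$. For each
subformula $\chi$, take a new atom $a_\chi$ whose arguments are the free
variables of $\chi$. The rules are $\chi\rar a_\chi$ for atomic $\chi$, and
$$\neg a_\chi\rar a_{\neg\chi},\qquad
a_\chi\land a_{\chi'}\rar a_{\chi\land\chi'},\qquad
a_\chi\rar a_{\exists y\chi},\qquad \neg a_\theta\rar\bot.$$
They are not recursive, and the claim follows by repeated use of (C). \qed
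\end{proof}

The second method is saturation \cite{eg95}. Let $\psi(\bz)$ be a first-order
formula in negation normal form that may contain predicate variables $\bR$.
Take new predicates $w$ and $R^+,R^-$ for each $R$ in $\bR$. Form $\psi'$ from
$\psi$ by replacing the literals $R(\mathbf t)$ with $R^+(\bz,\mathbf t)$ and
the literals $\neg R(\mathbf t)$ with $R^-(\bz,\mathbf t)$. Let $\Sat[\psi]$ be
the conjunction of the universal closures of
\begin{gather}
R^+(\bz,\bv)\lor R^-(\bz,\bv),\qquad w(\bz)\rar R^+(\bz,\bv),\qquad
w(\bz)\rar R^-(\bz,\bv),\label{sat1}\\
\psi'(\bz)\rar w(\bz),\qquad\neg w(\bz)\rar\bot.\label{sat2}
\end{gather}
If $\psi$ is existential then $\Sat[\psi]$ can be written as a program, by
converting the matrix of $\psi'$ to disjunctive normal form.

\begin{lemma}\label{lem-sat}
$\Sat[\psi]$ enforces $\forall\bz\forall\bR\,\psi$.
\end{lemma}

\begin{proof}
By (C) we may assume that $G$ is a set $X$ of ground atoms. Every model of
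$\Sat[\psi]$ contains all new atoms. Hence, by (B), the only candidate for an
answer set is the model $T$ that consists of $X$ and all new atoms. For
$X\subseteq H\subseteq T$, a ground instance of $\psi'$ is satisfied by $(H,T)$
iff it is satisfied by $H$, because new atoms are not negated in it.

Assume that $\psi(\mathbf a)$ is false for some $\mathbf a$ and $\bR$. Remove
from $T$ the atom $w(\mathbf a)$, the atoms $R^+(\mathbf a,\bv)$ for which
$R(\bv)$ is false, and the atoms $R^-(\mathbf a,\bv)$ for which it is true. The
resulting set $H$ satisfies $(H,T)\models X\land\Sat[\psi]$.

Conversely, assume that a proper subset $H$ satisfies this condition. By
(\ref{sat1}) it lacks some $w(\mathbf a)$, so that
$H\not\models\psi'(\mathbf a)$. Let $R(\bv)$ be true iff
$R^+(\mathbf a,\bv)\in H$. Whenever $R(\bv)$ is false, we have
$R^-(\mathbf a,\bv)\in H$. Since $\psi'$ is monotone in the new atoms,
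$\psi(\mathbf a)$ is false. \qed
\end{proof}

\section{Representing Search Problems by Safe Sentences}

Let $\tau$ be a nonempty finite set of predicates of positive arity, and let
$\sigma$ be a finite set of other predicates. An {\sl instance} is a nonempty
finite set $D$ of ground atoms over $\tau$. A {\sl search problem} is a set of
pairs $(D,S)$, closed under injective renaming of constants, in which $D$ is an
instance and $S$ is a set of ground atoms over $\sigma$ with
$c(S)\subseteq c(D)$. We call $S$ a {\sl solution} for $D$.

\begin{proposition}\label{prop-capture}
If a search problem, as a set of pairs, belongs to {\rm coNP}, then there is a
safe sentence $F$ with input predicates $\tau$ and without object constants
such that, for every instance $D$, restriction to $\sigma$ is a bijection from
the answer sets of $F\land D$ onto the solutions for $D$.
\end{proposition}

\begin{proof}
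View $(D,S)$ as a structure with universe $c(D)$. By Fagin's theorem
\cite{fagin}, an isomorphism-closed coNP class of finite structures is defined
by a sentence $\forall\bR\,\psi$ with $\psi$ first-order. Take such a sentence
for the given problem, with $\psi$ in negation normal form. Let $\mi{act}$ be a
new unary predicate, and let $\mi{act}(\bx)$ abbreviate
$\bigwedge_j\mi{act}(x_j)$. Consider the universal closures of
$$p(\bx)\rar\mi{act}(x_j)\quad(p\in\tau,\ x_j\text{ in }\bx),\qquad
\mi{act}(\bx)\land\neg\neg o(\bx)\rar o(\bx)\quad(o\in\sigma).$$
Add $\Sat[\psi]$, with $\bz$ empty, modified in two ways. The formulas
(\ref{sat1}) receive the additional antecedent $\mi{act}(\bv)$. In $\psi'$,
subformulas $\forall x\chi$ become $\forall x(\mi{act}(x)\rar\chi)$, and
subformulas $\exists x\chi$ become $\exists x(\mi{act}(x)\land\chi)$. Rename
bound variables apart, and let $F$ be the prenex form of the conjunction.

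This sentence is safe. A variable $x$ that is not bound in $\psi'$ is
universally quantified. It occurs in a single conjunctive term $G$, whose
antecedent is a conjunction containing an atom with $x$; thus $x$ is restricted
in the antecedent and $G_x=\top$. The variables of $\psi'$ have no strictly
positive occurrences. A quantifier $\forall x$ of $\psi'$ becomes existential,
and $x$ occurs only in a negative subformula $G$ of the form
$\mi{act}(x)\rar\cdots$, with $G_x=\top$. A quantifier $\exists x$ becomes
universal, and $x$ occurs only in a negative subformula $G$ of the form
$\mi{act}(x)\land\cdots$, with $G_x=\bot$.

Adding $D$ to the matrix preserves safety, so we can compute the answer sets of
$F\land D$ with $\bc=c(D)$. Then $D$ and the first group of rules force
$\mi{act}(a)$ into $H$ for all $a\in\bc$, and the conditions $\mi{act}(x)$ can
be dropped from the other formulas. The choice rules generate each $S$ once,
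and Lemma~\ref{lem-sat} completes the proof. \qed
\end{proof}

\section{Interchangeable Tuples}\label{sec:group}

Let $\Gamma$ be a group of permutations of a finite set. We say that $\Gamma$
{\sl has $k$ interchangeable tuples} if for some $s\geq1$ there are $ks$
distinct points $a_{ij}$ ($1\leq i\leq k$, $1\leq j\leq s$) with the following
property: for every $\pi\in\Sym(k)$, the permutation that sends each $a_{ij}$
to $a_{\pi(i)j}$ and fixes all other points belongs to $\Gamma$.

\begin{proposition}\label{prop-group}
Let $k\geq4$ and $n\geq1$. Every group of permutations of an $n$-element set
whose order is at least $(8k)^n$ has $k$ interchangeable tuples.
\end{proposition}

For instance, the automorphism group of a perfect matching with at least $k$
edges has $k$ interchangeable pairs, although it has no three interchangeable
points. The bound is optimal up to the constant~8, because a direct product of
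copies of $\Sym(k-1)$ on $n$ points has order at least $((k-1)/e)^n$ and no
orbit of size $k$.

The proof uses two classical results. A primitive group of degree $m$ that
does not contain $\Alt(m)$ has order less than $4^m$ \cite{ps}. For $m\geq10$,
every proper subgroup of $\Alt(m)$ of index less than $m(m-1)/2$ is the
stabilizer of a point \cite[Theorem~5.2A]{dm}. The {\sl support} of a
permutation is the set of points that it moves.

\begin{lemma}\label{lem-comm}
Let $k\geq2$, let $g_1,\dots,g_{2k-1}\in\Gamma$, and let $B$ be a nonempty set.
Assume that the supports of any two of the $g_i$ intersect exactly in $B$, and
that $g_i(B)\cap B=\emptyset$ for all $i$. Then $\Gamma$ has $k$
interchangeable tuples.
\end{lemma}

\begin{proof}
For $x\in B$, write $x_0=x$ and $x_i=g_i(x)$. For $i>0$, the point $x_i$ lies
in the support of $g_i$ and outside $B$. Hence all these points are distinct,
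and $g_j$ fixes $x_i$ for $j\neq i$.

Fix distinct $i,j>0$, and let $t$ be the product of the transpositions
$(x_0\;x_i)$ over $x\in B$. It agrees with $g_i$ on the support of $g_j$, so
that $g_ig_jg_i^{-1}=tg_jt$. Consequently
$$g_ig_jg_i^{-1}g_j^{-1}=t\,(g_jtg_j^{-1})=\prod_{x\in B}(x_0\;x_i)(x_j\;x_i).$$
This permutation applies a 3-cycle on $\{0,i,j\}$ to the subscripts and fixes
all other points. Such 3-cycles generate the alternating group on
$\{0,\dots,2k-1\}$. Thus every even permutation of the subscripts is realized
in $\Gamma$ in this way. Permuting $\{0,\dots,k-1\}$ and $\{k,\dots,2k-1\}$ in
parallel is always even. So for $0\leq i<k$ we can take the tuple that lists
the points $x_i$ and $x_{k+i}$, $x\in B$. \qed
\end{proof}

\begin{lemma}\label{lem-giant}
Let $k\geq4$, $b\geq1$ and $m\geq4kb$. If every orbit of $\Gamma$ has at most
$mb$ points, and the image of a homomorphism $\varphi:\Gamma\rar\Sym(m)$
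contains $\Alt(m)$, then $\Gamma$ has $k$ interchangeable tuples.
\end{lemma}

\begin{proof}
Let $\Delta$ be minimal among the subgroups of $\Gamma$ with
$\varphi(\Delta)=\Alt(m)$. Consider a point $x$ moved by $\Delta$. By
minimality, the image of its stabilizer $\Delta_x$ is a proper subgroup of
$\Alt(m)$. Its index is at most the size of the orbit of $x$, hence at most
$mb<m(m-1)/2$. So $\varphi(\Delta_x)$ is the stabilizer of a unique point
$\rho(x)\in\{1,\dots,m\}$. For $g\in\Delta$ we have
$$\rho(g(x))=\varphi(g)(\rho(x)).$$
It follows that $\rho$ divides each nontrivial orbit of $\Delta$ into $m$
fibers of equal size, and this size is at most $b$.

By Bertrand's postulate there is an odd prime $p$ with $b<p\leq2b+1$. Since
$1+(2k-1)(p-1)\leq4kb\leq m$, we can choose $p$-element subsets
$P_1,\dots,P_{2k-1}$ of $\{1,\dots,m\}$ such that any two of them intersect
exactly in $\{1\}$. A $p$-cycle on $P_i$ is even, so it has a preimage in
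$\Delta$. Raising the preimage to a suitable power prime to $p$, we obtain an
element $g_i$ whose order is a power of $p$ and whose image is still a
$p$-cycle on $P_i$.

If $\rho(x)\in P_i$ then $\rho(g_i(x))\neq\rho(x)$. If $\rho(x)\notin P_i$ then
the cycle of $g_i$ through $x$ stays within one fiber of one orbit. Its length
is a power of $p$ that does not exceed $b$, so that $g_i$ fixes $x$. Thus the
support of $g_i$ is $\rho^{-1}(P_i)$, and Lemma~\ref{lem-comm} applies with
$B=\rho^{-1}(1)$. \qed
\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-group}.}
Let $\omega(s)=(8k)^{s-1}/s$. Then $\omega(1)=1$ and
\begin{equation}\label{super}
\omega(s)\,\omega(s')\leq\omega(s+s'),
\end{equation}
because $s+s'\leq8kss'$. We show, by induction on $|\Gamma|$, that a group
without $k$ interchangeable tuples satisfies
$$|\Gamma|\leq\prod_O\omega(|O|),$$
where $O$ ranges over its orbits. This suffices, since by (\ref{super}) the
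product is at most $\omega(n)<(8k)^n$.

The claim is clear for the trivial group. Otherwise, let $O$ be a largest
orbit. Partition it into $m\geq2$ blocks of imprimitivity, of size $b\geq1$,
that $\Gamma$ permutes primitively. Let $\varphi$ be this action, and let $N$
be its kernel. If $\varphi(\Gamma)$ does not contain $\Alt(m)$ then its order
is less than $4^m\leq16^{m-1}$. If it contains $\Alt(m)$ then $m<4kb$ by
Lemma~\ref{lem-giant}, and its order is at most $m!\leq m^{m-1}$. In both cases
$$|\varphi(\Gamma)|\leq(4kb)^{m-1}\leq\frac{(8kb)^{m-1}}{m}
=\frac{\omega(mb)}{\omega(b)^m}.$$
The group $N$ is a proper subgroup of $\Gamma$ without $k$ interchangeable
tuples. Each of its orbits lies in one of the $m$ blocks or in an orbit
$O'\neq O$ of $\Gamma$. By the induction hypothesis and (\ref{super}),
$$|N|\leq\omega(b)^m\prod_{O'\neq O}\omega(|O'|).$$
It remains to multiply the last two inequalities. \qed

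\section{Extending a Symmetric Answer Set}\label{sec:ext}

Let $\Pi$ be a program, $D$ a finite set of ground atoms, and $T$ a
$\bc$-answer set of $\Pi\land D$. Assume that the group of permutations of
$\bc$ that fix the constants of $\Pi$ and map $T$ onto itself has $k$
interchangeable tuples $(a_{i1},\dots,a_{is})$.

For $t\geq k$, form $\bc_t$ by adding to $\bc$ new constants $a_{ij}$
($k<i\leq t$, $1\leq j\leq s$). An injection
$f:\{1,\dots,k\}\rar\{1,\dots,t\}$ induces an injection from $\bc$ to $\bc_t$,
also denoted by $f$, that sends $a_{ij}$ to $a_{f(i)j}$ and fixes the other
constants. For any set $X$ of ground atoms over $\bc$, define
$$X_t=\bigcup_f f(X).$$

\begin{proposition}\label{prop-ext}
Under these assumptions, if the width of $\Pi$ is at most $k$ then
\begin{enumerate}
\item[(a)] $T_t\models\Pi$;
\item[(b)] if $(H,T_t)\models\Pi$ and $f(D)\subseteq H$ then $f(T)\subseteq H$;
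\item[(c)] $T_t$ is a $\bc_t$-answer set of $\Pi\land D_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check that the atoms of $T_t$ with all constants in $f(\bc)$ are
exactly the members of $f(T)$. Let $g(A)$ be such an atom, where $A\in T$ and
$g$ is one of the injections. Let $J$ be the set of those $i$ for which some
$a_{ij}$ occurs in $A$. Then $g(J)$ is contained in the range of $f$. Hence
there is $\pi\in\Sym(k)$ with $f(\pi(i))=g(i)$ for all $i\in J$. So
$g(A)=f(\pi(A))$, and $\pi(A)\in T$ because the tuples are interchangeable.

(a) A ground instance of a rule over $\bc_t$ mentions at most $k$ of the $t$
tuples. So it is the image, under some $f$, of a ground instance over $\bc$.
That instance is true in $T$. Hence the given instance is true in $f(T)$, and
therefore in $T_t$.

(b) Let $H'=\{A\in T:f(A)\in H\}$. The pair $(H,T_t)$ satisfies all ground
instances of $\Pi$ over $f(\bc)$, and its restriction to $f(\bc)$ is
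$(f(H'),f(T))$. Hence $(H',T)\models\Pi\land D$. Since $T$ is an answer set,
$H'=T$.

(c) By (a), $T_t\models\Pi\land D_t$. If $(H,T_t)\models\Pi\land D_t$ then (b)
applies to every $f$, so that $H=T_t$. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $k\geq4$, the constants of the database $D$ do not occur in
the program $\Pi$, and the answer sets of $\Pi\land D$ are counted over
$\bc=c(\Pi\land D)$. By $\Aut(D)$ we denote the group of permutations of $c(D)$
that map $D$ onto itself. Extended by the identity on $c(\Pi)$, these
permutations map answer sets of $\Pi\land D$ to answer sets. The number of
answer sets is therefore at least the index of the stabilizer of any one of
them.

\begin{proposition}\label{prop-lb}
For every nonempty finite set $\tau$ of predicates of positive arity there is a
safe sentence $F$, with input predicates $\tau$, such that for every database
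$D$ with $n\geq1$ constants
\begin{enumerate}
\item[(a)] $F\land D$ has exactly one answer set;
\item[(b)] if $\Pi$ is a translation of $F$ of width at most $k$ then
$\Pi\land D$ has more than $|\Aut(D)|/(8k)^n$ answer sets.
\end{enumerate}
\end{proposition}

For $D=\{d(a_1),\dots,d(a_n)\}$, the bound is $n!/(8k)^n$.

\begin{proof}
Consider the search problem in which the only solution for an instance with $n$
constants is $\{q\}$ if $\lfloor\log_2n\rfloor$ is even, and $\emptyset$
otherwise. Let $F$ be the sentence given by Proposition~\ref{prop-capture}. It
satisfies (a).

Let $T$ be an answer set of $\Pi\land D$. If (b) fails then the stabilizer of
$T$ in $\Aut(D)$ has order at least $(8k)^n$. By Proposition~\ref{prop-group}
it has $k$ interchangeable tuples, of some length $s$. By
Proposition~\ref{prop-ext}, $T_t$ is an answer set of $\Pi\land D_t$ for every
$t\geq k$. The database $D_t$ has $n+(t-k)s$ constants, and $q\in T_t$ iff
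$q\in T$. Since $\Pi$ is a translation of $F$, the parity of
$\lfloor\log_2(n+(t-k)s)\rfloor$ does not depend on $t$. This is impossible,
because an infinite arithmetic progression meets the interval $[2^j,2^{j+1})$
for all large $j$. \qed
\end{proof}

For strong translations a single conditional literal is enough.

\begin{proposition}\label{prop-cond}
Let $\Pi$ be a strong translation of sentence~(\ref{cond}) of width at most
$k$, and let $D=\{d(a_i),p(a_i):1\leq i\leq n\}$, where $n\geq1$. Then
$\Pi\land D$ has more than $n!/(8k)^n$ answer sets, all of them copies of
$D\cup\{q\}$.
\end{proposition}

\begin{proof}
Denote (\ref{cond}) by $F$. The only answer set of $F\land D$ is $D\cup\{q\}$.
Let $T$ be one of its copies. If the bound fails then, as before, the
stabilizer of $T$ has $k$ interchangeable tuples. Apply the construction of
Section~\ref{sec:ext} with $t=k+1$. The set $D_t$ consists of the atoms $d(a)$
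and $p(a)$ for all $a\in c(D_t)$. Let $G$ be the conjunction of the
variable-free rules
\begin{center}
\begin{tabular}{l@{\qquad}l}
$d(a)$ and $q\rar p(a)$ & for all $a\in c(D_t)$,\\
$p(a)$ & for all $a\in c(D_t)$ outside the $k+1$ tuples,\\
$p(a)\lor p(a')$ & for all $a,a'$ that belong to different tuples.
\end{tabular}
\end{center}

We claim that $T_t$ is a $\bc_t$-answer set of $\Pi\land G$. It is a model by
Proposition~\ref{prop-ext}(a). Assume that $(H,T_t)\models\Pi\land G$. The
constants $a\in c(D_t)$ with $p(a)\notin H$, if any, all belong to one tuple.
Choose $f$ whose range omits that tuple. Then $f(D)\subseteq H$, and
Proposition~\ref{prop-ext}(b) gives $f(T)\subseteq H$. In particular $q\in H$,
so that $D_t\subseteq H$. By Proposition~\ref{prop-ext}(c), $H=T_t$.

Since $\Pi$ is a strong translation, $X=D_t\cup\{q\}$ must be a $\bc_t$-answer
set of $F\land G$. But the set $H=X\setminus\{q,p(a_{11})\}$ satisfies
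$(H,X)\models F\land G$, with $a_{11}$ as the value of $x$. This is a
contradiction. \qed
\end{proof}

Our third example is the usual saturation encoding of unsatisfiability.
Describe a propositional formula in conjunctive normal form by the facts
$\mi{var}(v)$ for its variables, $\mi{cl}(c)$ for its clauses, and
$\mi{pos}(c,v)$, $\mi{neg}(c,v)$ for the literals $v$, $\neg v$ of each clause
$c$. Consider the sentence
\begin{equation}\label{unsat}
\begin{array}{l}
\forall x\exists y\,\big[\,\neg\neg w\ \land\
 (\mi{var}(x)\rar\mi{true}(x)\lor\mi{false}(x))\\
\qquad\land\ (\mi{var}(x)\land w\rar\mi{true}(x)\land\mi{false}(x))\\
\qquad\land\ (\mi{cl}(x)\land(\mi{pos}(x,y)\rar\mi{false}(y))
 \land(\mi{neg}(x,y)\rar\mi{true}(y))\rar w)\,\big].
\end{array}
\end{equation}
It is safe: for $x$, use the conjunctive terms of the matrix, and for $y$, use
the two inner implications in the last line.

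On a database $D$ that describes a formula, the only candidate for an answer
set is the set $T$ consisting of $D$, $w$, and the atoms $\mi{true}(v)$,
$\mi{false}(v)$ for all variables $v$. For $D\subseteq H\subsetneq T$, the pair
$(H,T)$ satisfies (\ref{unsat}) iff $H$ lacks $w$, gives each variable at least
one value, and leaves some literal of each clause unfalsified. Such a set
exists iff the formula is satisfiable. So there is one answer set if the
formula is unsatisfiable, and none otherwise.

\begin{proposition}\label{prop-php}
Let $\Pi$ be a program of width at most $k$ such that, for every database $D$
describing a formula in conjunctive normal form, $\Pi\land D$ has an answer set
iff the formula is unsatisfiable. If $D$ describes the pigeonhole formula with
$m+1$ pigeons and $m\geq1$ holes then $\Pi\land D$ has more than $m!/(8k)^m$
answer sets. In particular, this holds for every translation of~(\ref{unsat})
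of width at most $k$.
\end{proposition}

\begin{proof}
The formula has a variable $v_{ih}$ for each pigeon $i$ and hole $h$. Its
clauses are $\bigvee_hv_{ih}$ and $\neg v_{ih}\lor\neg v_{i'h}$ ($i<i'$). Say
that the names of $v_{ih}$ and of $\neg v_{ih}\lor\neg v_{i'h}$ belong to the
hole $h$. The group $\Sym(m)$ acts on the constants by permuting the holes, and
it preserves $D$.

Let $T$ be an answer set. If the bound fails then the stabilizer of $T$ in
$\Sym(m)$ has $k$ interchangeable tuples of holes, of some length $s\geq1$.
Replace each hole by the list of the constants that belong to it, in the same
order for all holes. This gives $k$ interchangeable tuples of constants. By
Proposition~\ref{prop-ext}, $\Pi\land D_{k+1}$ has an answer set. No fact in
$D$ involves two holes, so $D_{k+1}$ describes the pigeonhole formula with
$m+1$ pigeons and $m+s$ holes. That formula is satisfiable, which is a
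contradiction. \qed
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\begin{proposition}\label{prop-ub}
Let $F$ be a sentence.
\begin{enumerate}
\item[(a)] For every sufficiently large $k$, $F$ has a strong translation of
width at most $k$ in which every $\bc$-answer set has at most $n!/(k/8)^n$
copies whenever $n=|\bc|\geq k$.
\item[(b)] $F$ has a strong translation in which the number of copies of a
$\bc$-answer set $T$ equals the number of permutations of $\bc$ that preserve
the part of $T$ formed with the predicates of $F$.
\end{enumerate}
These translations introduce no object constants.
\end{proposition}

Part~(a) matches Propositions~\ref{prop-lb} and~\ref{prop-cond} up to the
constant in front of $k$. For the sentence from Proposition~\ref{prop-lb},
part~(b) gives exactly $|\Aut(D)|$ answer sets on every nonempty database $D$.

The proof has two steps. We express $F^<(\bu)$ by a universal sentence with
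additional predicates, and then turn that sentence into rules.

An ordered partition of $\bc$ into classes of size at most $\ell$ will be
described by four predicates. The atoms $\mi{first}(y)$ and $\mi{last}(y)$ say
that $y$ is in the first class and in the last class; $\mi{next}(z,y)$ says
that the class of $y$ immediately follows the class of $z$; and
$\mi{class}(y_1,\dots,y_\ell)$ says that $\{y_1,\dots,y_\ell\}$ is a class.

Let $\theta$ be a sentence $Q_1x_1\cdots Q_rx_rM$ with $M$ quantifier-free, not
containing these four predicates. Take new $i$-ary predicates $h_i$
($0\leq i\leq r$) and $g_i$ ($1\leq i\leq r$). For each $i\geq1$, let $\bx$ be
$x_1,\dots,x_{i-1}$; let $\odot$ be $\land$ if $Q_i$ is $\forall$, and $\lor$
otherwise; and let $C_i$ be $h_i(\bx,y_1)\odot\dots\odot h_i(\bx,y_\ell)$.
Define $U_\ell[\theta]$ as the conjunction of the universal closures of
$$\begin{array}{c}
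h_0,\qquad h_r(x_1,\dots,x_r)\lrar M,\\[2pt]
\mi{class}(\by)\land\mi{first}(y_1)\rar(g_i(\bx,y_1)\lrar C_i),\\[2pt]
\mi{class}(\by)\land\mi{next}(z,y_1)\rar
  (g_i(\bx,y_1)\lrar(g_i(\bx,z)\odot C_i)),\\[2pt]
\mi{last}(z)\rar(h_{i-1}(\bx)\lrar g_i(\bx,z)).
\end{array}$$
Each of these formulas has at most $r+\ell$ variables.

\begin{lemma}\label{lem-chain}
If the four predicates describe an ordered partition of $\bc$ into classes of
size at most $\ell$, then $\theta$ is classically equivalent to
$\exists\mathbf g\mathbf h\,U_\ell[\theta]$.
\end{lemma}

\begin{proof}
By induction along the partition, the second and third lines hold iff
$g_i(\bx,y)$ is the $\odot$-combination of the values $h_i(\bx,y')$ over all
$y'$ in the classes up to that of $y$. The last line then says that
$h_{i-1}(\bx)$ is equivalent to $Q_ix_i\,h_i(\bx,x_i)$. So the formulas other
than $h_0$ have exactly one solution $\mathbf g,\mathbf h$, and in this
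solution $h_0$ has the truth value of $\theta$. \qed
\end{proof}

For the second step, let $\bp$ list the predicates of $F$. Let $U$ be a
conjunction of universal sentences whose predicates come from four disjoint
lists $\bu$, $\bp$, $\mathbf s$, $\mathbf a$. A set $B$ of ground atoms with
predicates from $\mathbf s$ is {\sl adequate} over $\bc$ if, when $\mathbf s$
is interpreted by $B$, the formula $\exists\mathbf a\,U$ is equivalent to
$F^<(\bu)$ for all values of $\bu$ and $\bp$.

The program $\Min[U]$ uses a new atom $w$. It contains the rules
$$\neg w\rar\bot,\qquad w\rar a(\bx)\quad(a\text{ in }\mathbf a),\qquad
w\land\neg\neg p(\bx)\rar p(\bx)\quad(p\text{ in }\bp).$$
It also contains a rule for each clause in the conjunctive normal form of each
matrix of $U$. The head of this rule includes $w$, and the literals of the
clause contribute to it as follows:
\begin{itemize}
\item $u_i(\mathbf t)$ puts $p_i(\mathbf t)$ in the head, and
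$\neg u_i(\mathbf t)$ puts $p_i(\mathbf t)$ in the body;
\item for $a$ in $\mathbf a$, $a(\mathbf t)$ puts $a(\mathbf t)$ in the head,
and $\neg a(\mathbf t)$ puts $a(\mathbf t)$ in the body;
\item any other literal $L$ puts $\neg L$ in the body; a double negation in
front of an equality is dropped.
\end{itemize}

\begin{lemma}\label{lem-min}
Let $B$ be adequate over $\bc$, and let $G$ be a sentence that contains none of
$\mathbf s$, $\mathbf a$, $w$ and the new predicates of $\Test[F]$. Deleting
the atoms with these predicates is a bijection from the $\bc$-answer sets of
$B\land\Min[U]\land G\land\Test[F]$ onto the $\bc$-answer sets of $F\land G$.
\end{lemma}

\begin{proof}
Let $K$ be $B\land\Min[U]\land G$. By Lemma~\ref{lem-test}, we need to describe
the answer sets of $K$ that satisfy $F$. Let $W$ consist of $w$ and all ground
atoms with predicates from $\mathbf a$. Every model of $K$ contains $B\cup W$.
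By (B), an answer set has no atoms with predicates from $\mathbf s$ outside
$B$. So the candidates are the sets $T'=T\cup B\cup W$, where $T$ is formed
with the remaining predicates and satisfies $F\land G$. Each of them is a model
of $K$.

Let $B\subseteq H'\subseteq T'$ and $H=H'\cap T$. If $w\in H'$ then
$(H',T')\models\Min[U]$ iff $W\subseteq H'$ and $H$ agrees with $T$ on $\bp$.
In that case $(H,T)\models F$ by (B), and $H'\neq T'$ iff $H\neq T$.

If $w\notin H'$ then, by (A), $(H',T')\models\Min[U]$ iff $U$ holds when $\bu$
is interpreted by $H$, $\bp$ by $T$, $\mathbf s$ by $B$, and $\mathbf a$ by
$H'$. By adequacy, for given $H$ the atoms of $H'$ with predicates from
$\mathbf a$ can be chosen in this way iff $H$ differs from $T$ on $\bp$ and
$(H,T)\models F$.

In both cases $(H',T')\models G$ iff $(H,T)\models G$. Thus $T'$ has a proper
subset $H'$ with $(H',T')\models K$ iff $T$ has a proper subset $H$ with
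$(H,T)\models F\land G$. \qed
\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-ub}.}
Let $\theta$ be a classical prenex form of $F^<(\bu)$, with the members of
$\bu$ treated as predicate symbols. For $\ell\geq1$, let $\delta_\ell$ say that
$\preceq$ is a total preorder; that all its classes have exactly $\ell$
elements, except that the last may have fewer; and that $\mi{first}$,
$\mi{last}$, $\mi{next}$, $\mi{class}$ describe this ordered partition. It can
be written with $\ell+2$ variables. Let $\Ord_\ell$ consist of the choice rules
for these five predicates and $\Test[\delta_\ell]$. If $n=j\ell+m$ with
$0\leq m<\ell$ then $\Ord_\ell$ has $n!/(\ell!^{\,j}\,m!)$ answer sets. Define
$$\Pi_\ell=\Ord_\ell\land\Min[U_\ell[\theta]]\land\Test[F],$$
where $\mathbf s$ lists the predicates of $\Ord_\ell$ and $\mathbf a$ is
$\mathbf g,\mathbf h$. By Lemma~\ref{lem-chain}, each answer set of $\Ord_\ell$
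is adequate. By (C) and Lemma~\ref{lem-min}, $\Pi_\ell$ is a strong translation
of $F$, in which every answer set has one copy for each answer set of
$\Ord_\ell$.

(a) The width of $\Pi_\ell$ is at most $\ell+r_0$, where $r_0$ depends only on
$F$. For $k>2r_0$, take $\ell=k-r_0>k/2$. We have $i!\geq(i/e)^i$, and
$x^x\geq e^{-1/e}$ for $0\leq x\leq1$. Hence, for $n\geq\ell$,
$$\ell!^{\,j}\,m!\ \geq\ (\ell/e)^n(m/\ell)^m\ \geq\ (\ell/e)^ne^{-\ell/e}
\ \geq\ (\ell/e^{1+1/e})^n\ \geq\ (\ell/4)^n\ \geq\ (k/8)^n.$$

(b) In $\Pi_1$, the copies of $T$ correspond to the linear orders of $\bc$. Each
order determines a binary string that lists the truth values in $T$ of all
ground atoms with predicates from $\bp$. Call the order {\sl least} if no other
order gives a lexicographically smaller string. Two orders give the same string
iff the order isomorphism between them preserves the $\bp$-part of $T$. So the
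number of least orders is the number required.

Being a linear order that is not least is an NP property of the structure
formed by $\bp$ and $\preceq$. By Fagin's theorem it is expressed by a sentence
$\exists\bR\,\chi$ with $\chi$ first-order and prenex. By
Lemma~\ref{lem-chain}, in the presence of $\Ord_1$ the order is least iff
$\forall\bR\,\mathbf g'\mathbf h'\,\psi$ holds, where $\psi$ is an existential
sentence in negation normal form equivalent to $\neg U_1[\chi]$, and
$\mathbf g',\mathbf h'$ are the new predicates of $U_1[\chi]$. By
Lemma~\ref{lem-sat}, the program $\Pi_1\land\Sat[\psi]$ has the required
property. \qed

\section{One-to-One Translations}\label{sec:one}

\begin{proposition}\label{prop-prefix}
Let $Q$ be a string of quantifiers.
\begin{enumerate}
\item[(a)] Every safe sentence with the prefix $Q$ has a one-to-one strong
translation iff $Q$ has the form $\forall^*$.
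\item[(b)] Every safe sentence with the prefix $Q$ has a one-to-one translation
iff $Q$ has the form $\exists^*\forall^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $Q$ contains $\exists$ then adding vacuous quantifiers to (\ref{cond}) gives
a safe sentence with the prefix $Q$. If some $\forall$ precedes some $\exists$
in $Q$ then the same can be done with (\ref{unsat}). For fixed $k$, the ratio
$n!/(8k)^n$ tends to infinity. So both ``only if'' parts follow from
Propositions~\ref{prop-cond} and~\ref{prop-php}.

The ``if'' part of (a) is essentially the theorem of \cite{cf}. In our
notation, if $F$ is universal then so is $F^*(\bu)$. Turn its clauses into
rules as in the definition of $\Min[U]$, but without $w$. A pair $(H,T)$
satisfies these rules iff $(H,T)\models F$ and $(T,T)\models F$. By (A) and
(B), this is equivalent to $(H,T)\models F$.

Now let $F$ have a prefix of the form $\exists^*\forall^*$. The $\bc$-answer
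sets of $F\land D$ are the models $D\cup S$ of $F$, with $S$ formed with the
non-input predicates of $F$, that satisfy
\begin{equation}\label{stab}
\neg\exists\bu\Big(F^<(\bu)\land\bigwedge_{p_i\text{ input}}
\forall\bx(p_i(\bx)\rar u_i(\bx))\Big).
\end{equation}
The formula $\bu<\bp$ is equivalent to the conjunction of a universal and an
existential sentence, and $F^*(\bu)$ has the same prefix as $F$. So the formula
in the scope of $\exists\bu$ has a prenex form with a prefix
$\exists\bz\forall\by$. Hence (\ref{stab}) can be written as
$\forall\bz\forall\bu\,\psi$ with $\psi$ existential. By Lemmas~\ref{lem-test}
and~\ref{lem-sat}, the choice rules for the non-input predicates, together with
$\Test[F]$ and $\Sat[\psi]$, form a one-to-one translation. \qed
\end{proof}

If a linear order of $\bc$ is supplied with the data then $\Pi_1$ does not have
to guess one, and it becomes one-to-one. Much less information is enough. Allow
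programs to use a second sort of variables $i,j$, ranging over the numerals
$1,\dots,n$, where $n=|\bc|$. Let $\mi{Num}_n$ be the set of facts
$$\mi{min}(1),\quad\mi{succ}(1,2),\ \dots,\ \mi{succ}(n-1,n),\quad\mi{max}(n).$$
These facts mention no member of $\bc$, and so they break no symmetry. In a
language with arithmetic they can be produced using one nonrecursive counting
aggregate.

\begin{proposition}\label{prop-count}
For every sentence $F$ there is a two-sorted program $\Pi$ with the following
property. For every one-sorted sentence $G$ without auxiliary predicates and
every nonempty finite $\bc\supseteq c(F\land G)$, deleting the auxiliary atoms
is a bijection from the $\bc$-answer sets of $\Pi\land\mi{Num}_{|\bc|}\land G$
onto the $\bc$-answer sets of $F\land G$.
\end{proposition}

\begin{proof}
The idea is to guess the order inside the minimality test, where it leaves no
trace in the answer set. Let $\theta$ be as in the proof of
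Proposition~\ref{prop-ub}. Let $U$ be the conjunction of $U_1[\theta]$ with the
universal closures of
\begin{equation}\label{bij}
\begin{array}{c}
\mi{max}(i)\rar\mi{le}(x,i),\qquad
\mi{succ}(i,j)\land\mi{le}(x,i)\rar\mi{le}(x,j),\\[2pt]
\mi{min}(i)\rar(b(x,i)\lrar\mi{le}(x,i)),\\[2pt]
\mi{succ}(i,j)\rar(b(x,j)\lrar(\mi{le}(x,j)\land\neg\mi{le}(x,i))),\\[2pt]
b(x,i)\land b(y,i)\rar x=y
\end{array}
\end{equation}
and
\begin{equation}\label{pull}
\begin{array}{c}
b(x,i)\land\mi{min}(i)\rar\mi{first}(x),\qquad
b(x,i)\land\mi{max}(i)\rar\mi{last}(x),\\[2pt]
b(x,i)\land b(y,j)\land\mi{succ}(i,j)\rar\mi{next}(x,y),\qquad\mi{class}(x).
\end{array}
\end{equation}
Let $\mathbf s$ be $\mi{min},\mi{succ},\mi{max}$, and let $\mathbf a$ list the
predicates of $U$ other than $\bu,\bp,\mathbf s$.

We claim that $\mi{Num}_n$ is adequate. Assume $U$. The first three lines of
(\ref{bij}) say that $b(x,i)$ holds for exactly one $i$, namely the least $i$
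with $\mi{le}(x,i)$. By the last line, $b$ is the graph of an injection from
$\bc$ to $\{1,\dots,n\}$. Since $|\bc|=n$, it is a bijection, and it induces a
linear order of $\bc$. By (\ref{pull}), the predicates $\mi{first}$,
$\mi{last}$, $\mi{next}$, $\mi{class}$ contain the relations that describe this
order. They occur in $U_1[\theta]$ only negatively, so $U_1[\theta]$ remains
true when they are reduced to these relations. By Lemma~\ref{lem-chain},
$\theta$ holds.

Conversely, assume $\theta$. Take $b$ to be the graph of any bijection, let
$\mi{le}(x,i)$ say that the image of $x$ is at most $i$, and let the four
predicates describe the induced order. Lemma~\ref{lem-chain} supplies the
remaining predicates that make $U$ true.

The proof of Lemma~\ref{lem-min} applies to two sorts without change. So we can
take $\Pi$ to be $\Min[U]\land\Test[F]$. \qed
\end{proof}

\section{Relation to Earlier Work}

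The expressive power of disjunctive programs is usually measured with the
auxiliary predicates existentially quantified. In that sense they capture
$\Sigma^p_2$ on finite structures \cite{egm}, and arbitrary sentences add
nothing \cite{zzyz}. Zhang and Zhang \cite{zz} obtain separations in this
setting by passing to infinite structures or by bounding the arity of auxiliary
predicates. Our lower bounds concern finite structures and allow any arity.

The ingredients of the upper bounds are largely known. For $\ell=1$,
Lemma~\ref{lem-chain} is the elimination of quantifiers along a successor
relation used in \cite{egg,egm,zzyz}. Lemmas~\ref{lem-sat} and~\ref{lem-min}
are forms of saturation \cite{eg95}, and Proposition~\ref{prop-capture}
combines saturation with Fagin's theorem. Choosing the lexicographically least
code is a standard way to define a canonical form \cite{bg}.

The idea that a unique witness must be invariant under the automorphisms of the
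input is familiar from Kolaitis's work on implicit definability \cite{kol}.
Sacc\`a \cite{sacca} studied the limitations of nondisjunctive programs with a
unique stable model. Those results are about uniqueness. The bounds above apply
to disjunctive programs and determine how many answer sets are needed.

The orders of permutation groups without large alternating composition factors
are bounded in \cite{bcp,maroti}. For Proposition~\ref{prop-ext} a composition
factor is not enough; we need a subgroup with a prescribed action on all
points. Lemma~\ref{lem-giant} is close in spirit to the splitting theorems for
large alternating quotients in \cite{bls,gl}, and the commutator in
Lemma~\ref{lem-comm} adapts a classical argument of Bochert (see
\cite[Section~3.3]{dm}).

\section{Conclusion}

Safe sentences can be grounded just as safe rules can, but as a language for
describing solutions they are strictly stronger. In the worst case, a
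function-free disjunctive program of width $k$ with no built-in order can
imitate a safe sentence only by repeating an answer set $n!/\Theta(k)^n$ times.
If the imitation has to work alongside other rules then this cost is incurred
by a single conditional literal.

Existing grounders do provide an order on terms, and encodings often use it to
simulate a quantifier. Our results show that some such resource is necessary if
answer sets are to be preserved one-to-one. They also show that the resource
does not have to distinguish between objects: knowing how many there are is
enough.

\end{document}
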